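# The Price of Disjoint Swaps in Recoverable Robust Single Machine Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the recoverable robust scheduling model of Bold and Goerigk, a sequence of $n$ jobs may be repaired, once the processing times are known, by swapping a limited number of disjoint pairs of jobs. We ask how much total flow time is lost by requiring the pairs to be disjoint. For a fixed first-stage schedule we determine the worst case exactly for every swap budget. In particular, disjoint swaps always secure a fraction $1/H_{n-1}$ of the saving from complete rescheduling, where $H_{n-1}$ is the harmonic number, and no larger fraction can be guaranteed. For arbitrary uncertainty sets, the optimal value can be worse by a factor of $\Theta(n^{1/3})$.

Our main result is that, under convex uncertainty, a constant-factor increase in the budget removes the loss entirely. The optimal value with $20k$ disjoint swaps is never larger than the optimal value when any $k$ jobs may be rearranged freely. We also show that 20 cannot be replaced by a constant below $2/(e-1)$.

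## 1 Introduction

We study the sequencing of $n$ jobs with uncertain processing times on one machine, with total flow time as the objective. In the recoverable robust approach (Liebchen et al., 2009), a schedule is fixed in advance and may be modified to a limited extent after an adversary has chosen the processing times. Any such model must say which modifications are permitted. Bold and Goerigk (2020) permit up to $\Delta$ swaps of disjoint pairs of jobs. This makes the best repair a matching problem whose degree relaxation has an integral optimum, and leads to compact mixed-integer programs for polyhedral uncertainty. They name other recourse actions as a topic for further work. Here we ask what is lost by not using them.

The nominal problem is solved by the shortest processing time (SPT) rule. Its robust versions without recourse have been studied for scenario sets (Daniels and Kouvelis, 1995; Mastrolilli et al., 2013) and for budgeted uncertainty (Bougeret et al., 2019). Where recourse is allowed, the usual choice for assignments and schedules is to bound the number of items that change position. Şeref et al. (2009) use this measure for incremental assignment, and Fischer et al. (2020) for recoverable robust assignment. Bold and Goerigk (2021) use it for scheduling under interval uncertainty and obtain a 2-approximation. Another choice is to allow $\Delta$ successive swaps, which may share jobs. Finding the best repair is then NP-hard, since it includes sorting a string with the fewest interchanges (Amir et al., 2009). We know of no previous bounds that compare the optimal values of these models, beyond those given by inclusion of their feasible sets.

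The closest earlier result comes from majorisation theory. If one vector majorises another and the two are similarly ordered, then the doubly stochastic matrix relating them can be chosen symmetric (Chao and Wong, 1992; see also Brualdi et al., 1997). Combined with the integrality theorem of Bold and Goerigk (2020), this shows that every average of schedules is an average of disjoint-swap repairs of one schedule. It does not bound the number of swaps by the number of jobs being rearranged, which is what our question requires. Optimisation over involutions also appears, in a continuous setting, in Ghoussoub and Moameni (2013).

The paper is organised as follows. Section 2 defines the three recourse actions. In Section 3 we find the exact worst-case ratio between the savings from $\Delta$ arbitrary swaps and from $\Delta$ disjoint swaps. We also show that disjointness can increase the optimal flow time by a factor of order $n^{1/3}$, and by no more. Section 4 contains the main result: for convex uncertainty sets the three actions are equivalent up to constant factors in the budget, and a factor larger than one is needed. Section 5 lists some open questions.

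## 2 Problem definition

Let $\mathcal N=\{1,\dots,n\}$ be the set of jobs, with $n\ge2$. We count positions from the end of the schedule. A schedule is then a vector $x$ whose entries are a permutation of $\mathcal N$, and its total flow time under processing times $p\in\mathbb R^n_+$ is $p^\top x$. Let $\mathcal X$ be the set of schedules. For non-negative integers $\Delta$ and $k$, we consider three sets of repairs:

- $\mathcal D_\Delta(x)$, the schedules obtained from $x$ by swapping at most $\Delta$ disjoint pairs of jobs;
- $\mathcal S_\Delta(x)$, the schedules obtained from $x$ by at most $\Delta$ successive swaps;
- $\mathcal M_k(x)$, the schedules that differ from $x$ in at most $k$ entries.

They satisfy
$$\mathcal D_\Delta(x)\subseteq\mathcal S_\Delta(x)\subseteq\mathcal M_{2\Delta}(x),\qquad \mathcal M_{\Delta+1}(x)\subseteq\mathcal S_\Delta(x).\tag{1}$$
For a recourse action $\mathcal R$ and a non-empty compact uncertainty set $\mathcal U\subseteq\mathbb R^n_+$, the incremental and recoverable robust problems are
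$$\mathrm{Inc}_{\mathcal R}(x,p)=\min_{y\in\mathcal R(x)}p^\top y,\qquad \mathrm{OPT}(\mathcal R)=\min_{x\in\mathcal X}\max_{p\in\mathcal U}\mathrm{Inc}_{\mathcal R}(x,p).$$
The problem of Bold and Goerigk (2020) is $\mathrm{OPT}(\mathcal D_\Delta)$, and $\mathcal M_n$ allows complete rescheduling. We write $\mathrm{Sav}_{\mathcal R}(x,p)=p^\top x-\mathrm{Inc}_{\mathcal R}(x,p)$ for the saving achieved by the best repair.

If $\mathcal U$ is convex, the minimax theorem gives
$$\mathrm{OPT}(\mathcal R)=\min_{x\in\mathcal X}\ \min_{y\in\operatorname{conv}\mathcal R(x)}\ \max_{p\in\mathcal U}p^\top y,\tag{2}$$
as in Buchheim and Kurtz (2017) and Bold and Goerigk (2020, Theorem 1). We also use linear programming duality for bipartite matching, integrality of network flows, and Birkhoff's theorem that a doubly stochastic matrix is a convex combination of permutation matrices. All three can be found in Schrijver (2003).

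## 3 Comparison of the incremental problems

### 3.1 Savings

For $\Delta\ge1$, define
$$\kappa(n,\Delta)=\max\Big\{\sum_{j=1}^m\frac{d_j-d_{j-1}}{d_j}\ :\ m\le\Delta,\ \ 0=d_0<d_1<\dots<d_m\le n-1,\ \ d_j\in\mathbb Z\Big\}.$$
The $j$-th term is at most 1, and at most $\sum_{d_{j-1}<d\le d_j}1/d$. Hence $\kappa(n,\Delta)\le\min\{\Delta,H_{n-1}\}$. The choice $d_j=j$ gives $\kappa(n,n-1)=H_{n-1}$, and the choice $d_j=2^{j-1}$ shows that $\kappa(n,\Delta)=\Theta(\min\{\Delta,\log n\})$.

**Theorem 1.** *For all $x\in\mathcal X$ and $p\in\mathbb R^n_+$,*
$$\mathrm{Sav}_{\mathcal S_\Delta}(x,p)\le\kappa(n,\Delta)\,\mathrm{Sav}_{\mathcal D_\Delta}(x,p).$$
*The constant is best possible for every $n$ and $\Delta$.*

*Proof.* A repair in $\mathcal S_\Delta(x)$ decomposes into disjoint cycles $C$ with $\sum_C(|C|-1)\le\Delta$. It therefore suffices to find, within each cycle, disjoint swaps that achieve a fraction $1/\kappa(n,\Delta)$ of the saving of that cycle. Label the jobs of the cycle $1,\dots,q$ so that their positions are $b_1<\dots<b_q$. Note that $q\le\Delta+1$. Swapping jobs $i<j$ saves $w_{ij}=(p_j-p_i)(b_j-b_i)$.

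Form a bipartite graph with nodes $i^+$ and $i^-$ for each job, and an edge $i^+j^-$ of weight $w_{ij}$ whenever $i<j$ and $w_{ij}>0$. Let $W$ be the maximum weight of a matching. On the jobs, such a matching forms disjoint paths along which both $b$ and $p$ increase. Swapping the two ends of a path saves at least the weight of the path, since a product of sums of positive numbers is at least the sum of the termwise products. This is the shortcut used by Bold and Goerigk (2020, Theorem 2). So disjoint swaps save at least $W$. By duality, there are $u_i^+,u_i^-\ge0$ with total $W$ such that $u_i^++u_j^-\ge w_{ij}$ for all $i<j$.

Let $\delta_k$ be the increase, caused by the cycle, in the total processing time held in positions $b_1,\dots,b_k$. The saving of the cycle is $\sum_{k<q}(b_{k+1}-b_k)\delta_k$. For $t$ different from all $p_i$, put
$$A=\{i\le k:p_i<t\},\qquad B=\{j>k:p_j>t\}.$$
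The number of jobs longer than $t$ in these $k$ positions increases by at most $\min\{|A|,|B|\}$. For $i\in A$ and $j\in B$ we have
$$u_i^++u_j^-\ge w_{ij}\ge(t-p_i)(b_{k+1}-b_i)+(p_j-t)(b_j-b_k).$$
Hence either every $i\in A$ satisfies $t-p_i\le u_i^+/(b_{k+1}-b_i)$, or every $j\in B$ satisfies $p_j-t\le u_j^-/(b_j-b_k)$. In both cases, $\min\{|A|,|B|\}$ is at most the number of jobs in $A\cup B$ that satisfy their inequality. Integrating over $t$ gives
$$\delta_k\le\sum_{i\le k}\frac{u_i^+}{b_{k+1}-b_i}+\sum_{j>k}\frac{u_j^-}{b_j-b_k}.$$
The saving of the cycle is therefore at most
$$\sum_i u_i^+\sum_{k=i}^{q-1}\frac{b_{k+1}-b_k}{b_{k+1}-b_i}+\sum_j u_j^-\sum_{k=1}^{j-1}\frac{b_{k+1}-b_k}{b_j-b_k}\le\kappa(n,\Delta)\,W.$$

For tightness, let $x_i=i$, $p_1=0$ and $p_{1+d}=1/d$ for $1\le d\le n-1$. Every improving swap involves job 1 and saves exactly 1, so $\mathrm{Sav}_{\mathcal D_\Delta}(x,p)=1$. Swapping job 1 successively with jobs $1+d_1,\dots,1+d_m$ saves $\sum_j(d_j-d_{j-1})/d_j$. ∎

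### 3.2 Flow time

We next compare flow times instead of savings. No schedule admits more than $n/2$ disjoint swaps, so the budget in $\mathcal D_n$ is no restriction.

**Theorem 2.** *For all $x$ and $p$ we have $\mathrm{Inc}_{\mathcal D_n}(x,p)\le(3n^{1/3}+2)\,\mathrm{Inc}_{\mathcal M_n}(x,p)$. Hence, for every $\mathcal U$,*
$$\mathrm{OPT}(\mathcal D_n)\le(3n^{1/3}+2)\,\mathrm{OPT}(\mathcal M_n).$$
*Conversely, with $m=\lfloor n^{1/3}\rfloor$, there is a finite set $\mathcal U$ for which $\mathrm{OPT}(\mathcal D_n)\ge\frac m3\,\mathrm{OPT}(\mathcal S_{m+1})$.*

*Proof.* Assume $p_1\ge\dots\ge p_n$ and let $R=\lceil n^{1/3}\rceil$. For $k=1,\dots,n$ in turn, if job $k$ is still unpaired and $x_k>(R+1)k$, swap it with an unpaired *partner* $j>Rk$ satisfying $x_j\le(R+1)k$. Such a job exists, because positions $1,\dots,(R+1)k$ hold at most $Rk$ jobs of index at most $Rk$, and at most $k-1$ earlier partners.

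Every job $k$ that is not a partner ends in a position $y_k\le(R+1)k$. Among jobs $1,\dots,K$ there are at most $K/R$ partners, and none if $K\le R$. Their number is thus at most $K^2/R^2$, and
$$\sum_{k\le K}y_k\le\Big(R+1+\frac{2n}{R^2}\Big)\frac{K(K+1)}2\le(3n^{1/3}+2)\sum_{k\le K}k.$$
Multiplying by $p_K-p_{K+1}$, where $p_{n+1}=0$, and summing over $K$ proves the upper bound.

For the converse, let $\mathcal U$ consist of all vectors with one entry $m^2$, another $m$ entries equal to 1, and all other entries 0. From any schedule, $m+1$ swaps reach an SPT order, of cost $m^2+m(m+3)/2\le3m^2$. Given $x$, the adversary can put the unit jobs in positions $1,\dots,m$ and the long job in position $n$. After disjoint swaps, either the long job has a position above $m$, or a unit job has position $n$. The cost is at least $m^3$ in both cases. ∎

## 4 Equivalence under convex uncertainty

Disjoint swaps, however many, cannot in general replace arbitrary swaps if the first-stage schedule is fixed or the uncertainty set is finite. We now show that they can when the uncertainty set is convex and the first-stage schedule may be changed.

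**Theorem 3.** *For every $x\in\mathcal X$ and every $y\in\operatorname{conv}\mathcal M_k(x)$, there is a schedule $x'\in\mathcal X$ with $y\in\operatorname{conv}\mathcal D_{20k}(x')$.*

Together with (1) and (2), this gives the following.

**Corollary 4.** *For every compact convex uncertainty set,*
$$\mathrm{OPT}(\mathcal D_{20k})\le\mathrm{OPT}(\mathcal M_k)\le\mathrm{OPT}(\mathcal D_{\lfloor k/2\rfloor}),\qquad \mathrm{OPT}(\mathcal D_{40\Delta})\le\mathrm{OPT}(\mathcal S_\Delta)\le\mathrm{OPT}(\mathcal D_\Delta).$$

For polyhedral uncertainty, the compact models of Bold and Goerigk (2020) therefore bound both of the other problems from above and from below.

The idea of the proof is to draw each job as an arc from its first-stage position to $y_i$. A swap over distance $d$, made with probability $z$, supplies a length $zd$ to one forward arc and to one backward arc. Disjointness requires the probabilities at each job to sum to at most one. This is automatic if each forward arc is served only by backward arcs lying entirely to its right. Overlaps can be removed by changing the first-stage schedule, but this shortens the swaps and so increases their number. Most of the work lies in controlling that increase.

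### 4.1 Arc systems

Fix a grid size $\eta>0$. An *arc* $(a,b)$ has a *tail* $a$ and a *head* $b$, both multiples of $\eta$. It is *forward* if $a<b$, *backward* if $a>b$, and *empty* otherwise. Each arc is divided into *cells* of length $\eta$. Cells of different arcs are different objects, even if they lie over the same interval. Two arcs *overlap* if they have cells over a common interval. Cells of forward arcs are called *sources*, and cells of backward arcs *sinks*.

An *arc system* for $y$ consists of the following.

- **(S1)** A finite family of arcs. For some multiset $W$, the tails form the multiset $\mathcal N\uplus W$ and the heads form $\{y_1,\dots,y_n\}\uplus W$.
- **(S2)** A perfect matching of sources with sinks, in which each sink lies over the same interval as its source or further to the right.
- **(S3)** A family of disjoint *blocks*, each a run of consecutive cells of one arc. Cells in blocks are *marked*. A marked source and a marked sink never lie over the same interval.

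The *span* of a source–sink pair is the distance from the left end of the source to the right end of the sink. The *cost* of the system is the sum of $\eta/\text{span}$ over the matched pairs in which both cells are unmarked.

A block of sources over $[u,v]$ is *clear* if all its cells are matched to the right of $v$. It is *weakly clear* if each of its cells is matched into an arc that has no marked cells and has tail at least $v$. For a block of sinks the definitions are mirrored, with "to the left of $u$" and "tail at most $u$".

Our basic operation is to *cancel* a forward arc $(a,b)$ against an overlapping backward arc $(c,d)$, replacing them by $(a,d)$ and $(c,b)$. This preserves (S1). Its effect is to delete the cells of both arcs over $[\max\{a,d\},\min\{b,c\}]$. The arc $(a,d)$ consists of the cells that remain to the left of this interval, and $(c,b)$ of those to the right. Surviving cells keep their type and marking.

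We update the matching one grid interval at a time. Let $s$ and $s'$ be the source and sink being deleted. If they are matched to each other, the pair is dropped. Otherwise, the pairs $(r,s')$ and $(s,r')$ are replaced by $(r,r')$. This has two properties.

- **(P1)** The sink matched to a surviving source moves weakly to the right. The source matched to a surviving sink moves weakly to the left. In particular, (S2) is preserved, and the surviving parts of clear blocks are clear.
- **(P2)** The cost does not increase. Indeed, one of $s,s'$ is unmarked by (S3). So if the new pair contributes to the cost, then one of the two old pairs did, and its span was no larger.

### 4.2 From arc systems to disjoint swaps

**Lemma 5.** *Suppose $y$ has an arc system of cost $C$ with $B$ blocks, all of them clear. Then there is a schedule $x'$ such that $y\in\operatorname{conv}\mathcal D_\Delta(x')$ for every integer $\Delta\ge2B+C$.*

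*Proof.* We first eliminate $W$, one element $w$ at a time. If there is an arc $(w,w)$, delete it. Otherwise there are non-empty arcs $(a,w)$ and $(w,c)$. If they have the same direction, concatenate them. If not, cancel them and delete the resulting arc $(w,w)$. Cells are removed only at the ends of arcs, so no block is split in two.

Next, say that two arcs are in *conflict* if they overlap and some cell of one is matched to a cell of the other. While conflicts exist, choose a longest arc $\alpha$ that is in a conflict. If $\alpha$ is forward, cancel it against a conflicting arc with the smallest head. If $\alpha$ is backward, use one with the largest head. Each step deletes cells, so the process terminates.

We claim that once a block has been split, neither part is split again. In any step, only a block on $\alpha$ can be split, since the other arc is no longer than $\alpha$. By symmetry, let $\alpha=(a,b)$ be forward, and let a block over $[u,v]$ be split by cancellation against $(c,d)$. Then $u<d<c<v$, and the two parts lie on the forward arcs $(a,d)$ and $(c,b)$.

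Every source of $\alpha$ was matched to the right of $d$. Otherwise its sink would belong to an arc in conflict with $\alpha$ whose head is smaller than $d$. By (P1), no later piece of $(a,d)$ can be in conflict with an arc inside $[u,d]$, so the left part is never split. Every source of $(c,b)$ either belongs to the clear block or lies to the right of $v$, and is therefore matched to the right of $v$. So no later piece of $(c,b)$ can be in conflict with an arc inside $[c,v]$, and the right part is never split either. This proves the claim.

We end with $n$ arcs and no conflicts. The cost is at most $C$, and at most $2B$ arcs contain marked cells. By (S1), the arcs can be written as $(x'_i,y_i)$ for a schedule $x'$.

For a forward arc $i$ and a backward arc $j$, let $f_{ij}$ be $\eta$ times the number of matched pairs between them. Then $\sum_jf_{ij}=y_i-x'_i$ and $\sum_if_{ij}=x'_j-y_j$. If $f_{ij}>0$, the two arcs do not overlap, so (S2) gives
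$$x'_i<y_i\le y_j<x'_j.$$
For these pairs set $z_{ij}=f_{ij}/(x'_j-x'_i)$. The denominator is at least the length of either arc, so $\sum_jz_{ij}\le1$ and $\sum_iz_{ij}\le1$. Pairs of arcs of which at least one contains a marked cell thus contribute at most $2B$ to $\sum z_{ij}$. The other pairs contribute at most $C$, because $x'_j-x'_i$ is at least the span of any matched pair between the two arcs.

Hence $z$ is a fractional matching of size at most $\Delta$ in a bipartite graph. By integrality of flows, it is a convex combination of matchings with at most $\Delta$ edges. Apply these matchings to $x'$ as disjoint swaps. The average position of a job $i$ with a forward arc is $x'_i+\sum_jz_{ij}(x'_j-x'_i)=y_i$. The same calculation applies to backward arcs, and jobs with empty arcs do not move. ∎

The next lemma shows that weakly clear blocks suffice.

**Lemma 6.** *If $y$ has an arc system of cost $C$ with $B$ blocks, all weakly clear, then it has one of cost at most $C$ with at most $B$ blocks, all clear.*

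*Proof.* Subdivide arcs so that each block is an arc of its own, adding the subdivision points to $W$. The blocks remain weakly clear, and every arc is now entirely marked or entirely unmarked. Give each unmarked backward arc a *label* equal to its present tail. Its pieces inherit this label.

Treat the blocks of sources in order of non-increasing right end. When treating a block with original right end $v$, cancel its surviving parts against overlapping unmarked backward arcs of label at least $v$, for as long as this is possible.

The following invariant holds throughout. If a block with original right end $v'$ is not yet finished, then its surviving cells are matched to unmarked sinks of label at least $v'$. This is true initially by weak clearness. A source that is rematched receives the sink of a cell of the current block, and that sink is unmarked with label at least $v\ge v'$.

When a block is finished, none of its parts overlaps an arc into which it is matched. By (S2) these parts are clear, and by (P1) they remain so.

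To count the parts, call an unmarked backward arc *short* if its tail is smaller than its label. Let $\Phi$ be the number of marked forward arcs plus the number of short arcs. Consider the cancellation of a part $(a,b)$ against $(c,d)$. If $(c,d)$ is short, both old arcs count towards $\Phi$, so $\Phi$ cannot increase. If not, then $c\ge v\ge b$. The new arc $(c,b)$ is then either empty, or backward and not short, and again $\Phi$ cannot increase. So the final number of parts is at most the initial number of blocks of sources.

These steps change neither the unmarked forward arcs nor any matched pair that contains a marked sink. The blocks of sinks are therefore still weakly clear, and we treat them by the mirrored procedure. The bound on the cost follows from (P2). ∎

### 4.3 From rearrangements to arc systems

**Lemma 7.** *Let $Y$ be a random element of $\mathcal M_k(x)$ with rational probabilities. Then $y=\mathbb E Y$ has an arc system whose blocks are weakly clear, and whose cost $C$ and number of blocks $B$ satisfy $2B+C\le20k$.*

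*Proof.* We define the arcs and blocks, construct a fractional matching from the outcomes of $Y$, and then round it.

*Arcs.* Call job $i$ *heavy* if $\Pr(Y_i\ne x_i)>1/2$, and let $h$ be the number of heavy jobs. Choose integers $m_i$ with $\Pr(Y_i>m_i)\le1/2$ and $\Pr(Y_i<m_i)\le1/2$, taking $m_i=x_i$ if $i$ is not heavy. Since $\sum_i\Pr(Y_i\neq x_i)\le k$, we have
$$h\le2k,\qquad g:=\sum_i\Pr(Y_i\ne m_i)\le2k.\tag{3}$$

Sort the values $x_i$ of the heavy jobs, sort their values $m_i$, and join each entry of the first list by an arc to the corresponding entry of the second. We call these $h$ arcs *carriers*. A forward carrier $(a,b)$ cannot overlap a backward carrier $(c,d)$, as this would give $a<c$ and $b>d$.

For each job, put $q_i=\mathbb E\max\{Y_i,m_i\}$ and add the *job arcs* $(m_i,q_i)$ and $(q_i,y_i)$. Unless empty, the first is forward with length $\mathbb E(Y_i-m_i)^+$, and the second is backward with length $\mathbb E(m_i-Y_i)^+$. The carriers and job arcs satisfy (S1), where $W$ consists of all the $q_i$ and the $m_i$ of the heavy jobs.

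*Segments.* Fix an outcome of $Y$. Its *strands* are the carriers and the arcs $(m_i,Y_i)$, with empty arcs omitted. Their tails and heads form the same multiset, so every non-integer point is covered by equally many forward and backward strands. Sweep from left to right and maintain a pairing of forward with backward strands. Keep each pair until one of its strands stops, and pair the freed and newly starting strands arbitrarily. A *segment* is a pair of strands together with the interval over which they are paired.

A segment involves at most one carrier. A *break* of a carrier is an interior point of it at which one of its segments stops. Let $N_0$ be the number of segments with no carrier, and let $N_1$ be the number of breaks, summed over the carriers. Every segment counted by $N_0$, and every segment stopping at a break, stops at the right end of its strand of the form $(m_i,Y_i)$, or of one of its two such strands. Each right end stops only one segment, so
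$$\mathbb E(N_0+N_1)\le g.\tag{4}$$

*Blocks.* Divide each non-empty carrier from left to right into *sections* $[c,v]$ with integer ends. Make each as long as possible subject to the expected number of breaks of that carrier in the open interval $(c,v)$ being at most $1/2$. For every section but the last, the expected number of breaks in $(c,v]$ exceeds $1/2$. So there are at most $h+2\mathbb EN_1$ sections in total.

For a section, let $\varepsilon\le1/2$ be the probability that $(c,v)$ contains a break. Its block is $[c+\varepsilon(v-c),v]$ if the carrier is forward, and $[c,v-\varepsilon(v-c)]$ if it is backward. Then (S3) holds, and
$$B\le h+2\,\mathbb EN_1.\tag{5}$$

*A fractional matching.* For every outcome $\omega$, every segment and every point $t$ in its interval, we send mass $\Pr(\omega)\,dt$ from an origin $\sigma$ to a destination $\tau$. The forward strand of the segment determines $\sigma$, and the backward strand determines $\tau$, as follows. For a carrier, $[c,v]$ is the section containing $t$, and "break" refers to whether $(c,v)$ contains a break in outcome $\omega$.

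| Strand | Arc used | Point on that arc |
|---|---|---|
| forward $(m_i,Y_i)$ | $(m_i,q_i)$ | $\sigma=m_i+\int_{m_i}^t\Pr(Y_i>s)\,ds$ |
| backward $(m_j,Y_j)$ | $(q_j,y_j)$ | $\tau=q_j-\int_t^{m_j}\Pr(Y_j<s)\,ds$ |
| forward carrier, break | the carrier | $\sigma=c+\varepsilon(t-c)$ |
| backward carrier, break | the carrier | $\tau=v-\varepsilon(v-t)$ |
| forward carrier, no break | the carrier | $\sigma=t+\varepsilon(v-t)$ |
| backward carrier, no break | the carrier | $\tau=t-\varepsilon(t-c)$ |

In each row, the derivative of the map at $t$ equals the probability that the row applies to the given strand at $t$. The images cover each job arc once. They also cover each section once, with the last two rows covering the block and the middle two rows covering the remainder. Hence every forward arc sends mass, and every backward arc receives mass, with density exactly one.

The first two rows satisfy $\sigma\le(m_i+t)/2$ and $\tau\ge(t+m_j)/2$. The middle two rows satisfy $\sigma\le(c+t)/2$ and $\tau\ge(t+v)/2$.

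Consider mass that leaves a block of a forward carrier. In this outcome the section $[c,v]$ lies within one segment, whose backward strand $(m_j,Y_j)$ has $m_j\ge v$. The destination is on a job arc with tail $q_j\ge v$, and job arcs contain no blocks. Moreover, $\tau\ge(t+v)/2\ge\sigma$. The mirrored statements hold for mass that enters a block of a backward carrier.

All other mass has both ends outside the blocks. It comes from segments with no carrier, and from intersections of a segment with a section of its carrier that contains a break. A section containing $r\ge1$ breaks yields $r+1\le2r$ intersections, so each outcome has at most $N_0+2N_1$ such intervals. On any one of them, say $[\alpha,\beta]$, the bounds above give
$$\tau-\sigma\ge\frac{t+\beta}2-\frac{\alpha+t}2=\frac{\beta-\alpha}2.$$
The integral of $1/(\tau-\sigma)$ over all this mass is therefore at most $2\,\mathbb E(N_0+2N_1)$.

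*Rounding.* All ends of arcs and blocks are rational, so we can choose $\eta$ to make them multiples of $\eta$. Let $Z_{ss'}$ be the mass sent from source $s$ to sink $s'$, divided by $\eta$. The matrix $Z$ is doubly stochastic, and every pair in its support meets the requirements of (S2) and of weak clearness. The span of a pair is at least the distance travelled by any mass between its two cells. By Birkhoff's theorem, some perfect matching in the support of $Z$ thus has cost $C\le2\,\mathbb E(N_0+2N_1)$. With (3)–(5), we obtain
$$2B+C\le2h+2\,\mathbb EN_0+8\,\mathbb EN_1\le2h+8g\le20k.\qquad∎$$

*Proof of Theorem 3.* If $y$ is a rational convex combination of elements of $\mathcal M_k(x)$, apply Lemmas 7, 6 and 5 in that order. Such points are dense in $\operatorname{conv}\mathcal M_k(x)$, and the finite union $\bigcup_{x'\in\mathcal X}\operatorname{conv}\mathcal D_{20k}(x')$ is closed. ∎

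### 4.4 A lower bound on the budget

Since the first-stage schedule may change, one might hope that $\Delta$ disjoint swaps already match $\Delta$ arbitrary swaps. This fails even for the continuous budgeted uncertainty sets of Bertsimas and Sim (2004). The proof, which compares the variances of job positions, is given in Appendix A.

**Theorem 8.** *Let $\Delta$ and $K$ be non-negative integers with $K<\frac2{e-1}(\Delta-4)$. There is an instance with a budgeted uncertainty set for which*
$$\mathrm{OPT}(\mathcal D_K)>\mathrm{OPT}(\mathcal M_{\Delta+1})\ge\mathrm{OPT}(\mathcal S_\Delta).$$

## 5 Conclusions

We have measured the cost of restricting recourse to disjoint swaps in three ways. For a fixed schedule, the saving shrinks in the worst case by exactly the factor $\kappa(n,\Delta)$. For arbitrary uncertainty sets and unlimited budgets, the optimal flow time grows in the worst case by a factor of $\Theta(n^{1/3})$. For convex uncertainty sets, nothing is lost once the budget is multiplied by an absolute constant.

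We have not determined the best constant in Theorem 3. It lies between $2/(e-1)\approx1.16$ and 20. Lowering it would be useful, since the budget $20k$ restricts the number of disjoint swaps only when $k<n/40$. Corollary 4 also relies on the first-stage schedule having no cost of its own, and it is natural to ask what remains true when such costs are included. Finally, removing and reinserting $k$ jobs can shift many others and is not covered by our results. We do not know how many disjoint swaps are needed to match that recourse action.

## A Omitted proof

*Proof of Theorem 8.* It suffices to find a schedule $x^0$ and a point $y\in\operatorname{conv}\mathcal M_{\Delta+1}(x^0)$ that lies in none of the sets $\operatorname{conv}\mathcal D_K(x)$. Indeed, $\mathcal U=\{p\ge0:p^\top y\le1\}$ is a budgeted set with nominal times 0, maximum delays $1/y_i$ and budget 1. For $y'\in\operatorname{conv}\mathcal X$ we have $\max_{p\in\mathcal U}p^\top y'=\max_iy'_i/y_i$. This exceeds 1 unless $y'=y$, because the two vectors have the same sum. The theorem then follows from (1) and (2).

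*The point $y$.* Let $N=\Delta^2$, $L=w^2$ and $n=NL+1$, where $w$ is a large integer. Asymptotic notation refers to $w\to\infty$ with $\Delta$ and $K$ fixed. From here on we shift jobs and positions to run from $0$ to $NL$. Let $x^0_i=i$.

Choose $r\in\{1,\dots,\Delta\}$ and $s\in\{0,\dots,w-1\}$ independently and uniformly. Put $t_0=0$ and $t_q=(r+(q-1)\Delta)L-s$ for $1\le q\le\Delta$. The random schedule $Y$ moves job $t_q$ to position $t_{q-1}$ for $q\ge1$, and job 0 to position $t_\Delta$. Let $y=\mathbb EY$. Then $y_i\le i$ for all $i\ge1$, and $y_i=i-w$ whenever $jL-w<i\le jL$ with $\Delta<j\le N$.

In each outcome, $\Delta$ jobs other than job 0 move, each by at most $\Delta L$. The position of job 0 varies over an interval of length at most $\Delta L$. Hence $\sum_i\operatorname{Var}Y_i\le(\Delta+1)\Delta^2L^2$.

Suppose that, for arbitrarily large $w$, we have $y=\mathbb EY'$ for some schedule $x$ and a random $Y'\in\mathcal D_K(x)$. Put $\xi_i=(Y'_i-x_i)/L\in[-N,N]$. Every random schedule with mean $y$ has total variance $\sum_ii^2-\sum_iy_i^2$. The positive and negative parts of $\xi_i$ have non-positive covariance, so
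$$\sum_i\big(\operatorname{Var}\xi_i^++\operatorname{Var}\xi_i^-\big)\le\sum_i\operatorname{Var}\xi_i\le(\Delta+1)\Delta^2.\tag{6}$$

*Movement near each point $jL$.* Call a job *rare* if $\Pr(\xi_i\ne0)\le w^{-1/2}$. At most $2K\sqrt w$ jobs are not rare, and a rare job has $|x_i-y_i|\le NL/\sqrt w$. For $\Delta<j\le N$, let $R_j$ be the set of rare jobs with $|x_i-jL|\le2w+NL/\sqrt w$. These sets are disjoint for large $w$.

Let $\psi_j(t)$ be the length of $[jL-2w,jL]\cap(-\infty,t]$. By the properties of $y$,
$$\sum_i\big(\psi_j(x_i)-\psi_j(y_i)\big)=\sum_i\big(\psi_j(i)-\psi_j(y_i)\big)\ge L-2w.$$
On the left, jobs that are not rare contribute at most $4Kw^{3/2}=o(L)$, and rare jobs outside $R_j$ contribute nothing. Since $\psi_j$ is non-decreasing and 1-Lipschitz, we obtain $\sum_{i\in R_j}\mathbb E\xi_i^-\ge1-o(1)$.

Let $z_{aj}$ be the probability that job $a$ is swapped with a job of $R_j$ that has a larger position in $x$. In that event, $\xi_a^+$ equals the value $\xi^-_i$ of its partner, and is within $o(1)$ of $d_{aj}=(j-x_a/L)^+$. Since $\sum_{a,j}z_{aj}\le K$, it follows that $\sum_az_{aj}d_{aj}\ge1-o(1)$. For each $j$, scale the $z_{aj}$ down if necessary so that this sum lies between $1-o(1)$ and 1. Define
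$$\mu_a=\Pr(\xi_a>0),\qquad m_a=\sum_jz_{aj},\qquad F_a=\sum_jz_{aj}d_{aj},\qquad Q_a=\sum_jz_{aj}d_{aj}^2.$$
Then $m_a\le\mu_a\le1$, $\sum_a\mu_a\le K$ and $\sum_aF_a=\Delta(\Delta-1)-o(1)$.

*Variances.* For a rare job, the Cauchy–Schwarz inequality gives $\operatorname{Var}\xi_i^-\ge(1-w^{-1/2})\,\mathbb E(\xi_i^-)^2$. So $\sum_i\operatorname{Var}\xi_i^-\ge\sum_aQ_a-o(1)$.

The variance of $\xi_a^+$ is half the expected squared difference of two independent copies. Retaining only the mass $1-\mu_a$ at zero and the masses $z_{aj}$ near $d_{aj}$ gives
$$\operatorname{Var}\xi_a^+\ge(1-\mu_a)Q_a+m_aQ_a-F_a^2-o(1)\,m_a,$$
uniformly in $a$. With $T_a=(2-\mu_a+m_a)Q_a-F_a^2$, inequality (6) yields
$$\sum_aT_a\le(\Delta+1)\Delta^2+o(1).\tag{7}$$

*An inequality for one job.* We claim that
$$\mu_a(T_a+F_a)\ge\frac2{e-1}F_a^2.\tag{8}$$
Drop the index $a$. If $F=0$ then $T=0$, so assume $F>0$. Note that $F^2\le mQ\le Q$. As a function of $\mu\in[m,1]$, the product $\mu T$ is concave. Its value at $\mu=m$ is $m(2Q-F^2)$, and its value at $\mu=1$ is larger by $(1-m)(Q-F^2)\ge0$. Defining $c>0$ by $2cF=2Q+F-F^2$, we get $\mu(T+F)\ge2mcF$.

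Let $f$ be the function equal to $z_jd_j$ on $[d_j,d_j+1)$ for each $j$ with $d_j>0$, and zero elsewhere. These intervals are disjoint, so $0\le f\le1$. Moreover,
$$\int f(t)\,dt=F,\qquad\int tf(t)\,dt=Q+\frac F2=F\Big(c+\frac F2\Big),\qquad\int\frac{f(t)}t\,dt\le m.$$
Thus $f$ has the same mass and first moment as the indicator function $\chi$ of $[c,c+F]$. Let $\lambda$ be the affine function that agrees with $1/t$ at $c$ and $c+F$. By convexity, $(f(t)-\chi(t))(1/t-\lambda(t))\ge0$ for all $t>0$. Integrating gives $\ln(1+F/c)\le m\le1$. Hence $F/c\le e-1$, and concavity of the logarithm gives $m\ge F/((e-1)c)$. This proves (8).

Finally, (8) and the Cauchy–Schwarz inequality imply
$$\frac2{e-1}\Big(\sum_aF_a\Big)^2\le\Big(\sum_a\mu_a\Big)\sum_a(T_a+F_a).$$
Using (7) and letting $w\to\infty$, we obtain
$$K\ge\frac2{e-1}\cdot\frac{(\Delta-1)^2}{\Delta+2}\ge\frac2{e-1}(\Delta-4),$$
which contradicts the choice of $K$. ∎
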